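# Normal cycles of s-lower regular functions and sets above a critical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $s=1$, the compact subsets of $\mathbb R^d$ with $s$-lower regular indicator function are Federer's sets of positive reach. For $s<1$ they may have no pointwise curvature. We prove that for $s>1-2/d$ they still have a normal cycle, which is a current of order at most two and possibly of infinite mass. In this range the Gauss-Bonnet formula and the kinematic formulas for intrinsic volumes hold. The Crofton formula for $j$-planes holds for $s>(j-1)/(j+1)$. For an extended real-valued $s$-lower regular function on $\mathbb R^n$ with $s>(n-1)/(n+1)$, we obtain a Legendrian cycle carried by the subdifferential. Each of these thresholds, when positive, is sharp and cannot be attained.

**Keywords.** Lower regular function, hypomonotonicity, positive reach, normal cycle, kinematic formula

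## 1 Introduction

Sets of positive reach were introduced in 1959 by H. Federer [8], who attached curvature measures to them and proved the Gauss-Bonnet, Crofton and kinematic formulas. M. Zähle [23] recovered these measures from one current, the normal cycle, obtained by integration over the unit normal bundle. Second order questions also led R.A. Poliquin [16] to primal lower nice functions, and Poliquin and R.T. Rockafellar [17] to prox-regular functions. The two theories meet in [18], where prox-regular sets are characterized by the local uniqueness of nearest points that defines positive reach.

I. Kecis and L. Thibault [14] studied the Hölder form of these notions. A proper lower semicontinuous function $f$ is *$s$-lower regular* on an open convex set $\mathcal O$, with coefficient $c$, if
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-c(1+\|x^*\|)\|y-x\|^{1+s}\tag{1.1}$$
for all $x,y\in\mathcal O$ and all Clarke subgradients $x^*\in\partial_Cf(x)$. The case $s=1$ gives the primal lower nice functions. They proved that the local characterization by hypomonotonicity of the subdifferential persists for every $s>0$. This leaves the question of whether the second order theory also persists when $s<1$.

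The existing extensions of Federer's theory do not answer it. They include J.H.G. Fu's Monge-Ampère functions [9] and subanalytic sets [10], and the sets defined by differences of convex functions of D. Pokorný, J. Rataj and Fu [15, 11]; for continuity properties of normal cycles see [19, 13, 6]. These cycles are integral currents, so they have locally finite mass. In contrast, (1.1) holds for every $C^{1,s}$ function, whose second derivatives need not be measures.

For differentiable functions on $\mathbb R^n$ there are distributional results. The Jacobian theory of H. Brezis and H.-M. Nguyen [5] applies to $\nabla f$ when $s>1-1/n$; see also [24]. E. Baer and D. Jerison [2] define $\det D^2f$ when $s>1-2/n$, against test functions of $x$ alone. Curvature requires test functions that depend on the gradient as well, and (1.1) also allows corners and infinite values.

The aim of this paper is to find the exact range of exponents for which the theory survives. Call a set $s$-regular if its indicator function is $s$-lower regular. We prove the following.

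- For $s>1-2/d$, the normal cycle has a unique continuous extension to compact $s$-regular subsets of $\mathbb R^d$. Continuity refers to sequences with a common coefficient. The Gauss-Bonnet formula and the kinematic formulas for intrinsic volumes hold.
- For $s>(j-1)/(j+1)$, the intrinsic volume $V_{d-j}$ extends continuously and is given by the Crofton formula.
- For $s>(n-1)/(n+1)$, the subdifferential of an $s$-lower regular function on $\mathbb R^n$ carries a Legendrian cycle, which is continuous under epi-convergence with a common coefficient.
- At each positive threshold, the continuous extension and the integral formulas fail, already for $C^{1,s}$ domains and functions.

In $\mathbb R^3$ the critical exponent is thus $1/3$. To our knowledge the results are new even for domains with $C^{1,s}$ boundary.

Several of the tools are borrowed. Summing the errors of successive smoothings is usual for Hölder Jacobians [24], and semiconvex defining functions come from the theory of positive reach [3]. We compare two smoothings with M. Rumin's differential [22], which A. Bernig and L. Bröcker [4] brought into the theory of valuations. The use of coverings to show that tangencies are rare goes back to [7]; see also [15, 11].

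Section 2 collects the classical facts that we need. The cycles are constructed in Section 3, the integral formulas are proved in Section 4, and the counterexamples are given in Section 5.

## 2 Preliminaries

Throughout, $d\ge2$, $0<s<1$ and $p:=1+s$. On bounded sets, (1.1) for one exponent implies it for all smaller ones, so nothing is lost by taking $s<1$. To a scale $r\in\,]0,1]$ we attach
$$\varepsilon:=r^{p},\qquad \lambda:=r^{s-1}.$$
Then $\varepsilon\lambda^j=r^{\beta_j}$, where $\beta_j:=(j+1)s-(j-1)$. We put $\beta:=\beta_{d-1}$, so that $\beta>0$ if and only if $s>1-2/d$.

We write $d_A$ for the distance function to $A$, $B[x,r]$ and $B(x,r)$ for the closed and open balls, and $\omega_j$ for the volume of the unit ball of $\mathbb R^j$.

For a closed set $A\subset\mathbb R^d$, let $\operatorname{nor}A$ be the set of pairs $(x,\nu)$ where $x\in A$ and $\nu$ is a unit limiting normal to $A$ at $x$. This set is closed and projects onto the boundary $\partial A$.

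**Definition 2.1.** The closed set $A$ is *$s$-regular with coefficient $c$* if
$$\langle\nu,z-x\rangle\le c|z-x|^p\quad\text{for all }(x,\nu)\in\operatorname{nor}A,\ z\in A.\tag{2.1}$$
For $c\ge1$, the class of nonempty such sets contained in $B[0,\varrho]$ is denoted by $\mathcal K(c,\varrho)$.

By homogeneity and [14, Theorem 3.1], (2.1) means that the indicator function of $A$ is $s$-lower regular. The Fréchet, limiting and Clarke normals then coincide. Constants $C$ may depend on $d,s,c,\varrho$ and on the constant $K$ introduced below, but never on the scale.

Two sets $A,B$ are *qualified* if no $(x,\nu)\in\operatorname{nor}A$ has $(x,-\nu)\in\operatorname{nor}B$. For compact qualified sets there is $\theta\in\,]0,1]$ such that
$$|a\nu+b\mu|\ge\theta(a+b)\quad\text{for }a,b\ge0,\ (x,\nu)\in\operatorname{nor}A,\ (x,\mu)\in\operatorname{nor}B.\tag{2.2}$$
Every limiting normal to $A\cap B$ is then a sum of normals to $A$ and to $B$ [21, Theorem 6.42]. Hence, if $A$ and $B$ are $s$-regular with coefficient $c$, then $A\cap B$ is $s$-regular with coefficient $c/\theta$.

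A *smooth domain* $\Omega$ is a compact $d$-dimensional $C^\infty$ submanifold of $\mathbb R^d$ with boundary. Its principal curvatures $\kappa=(\kappa_1,\dots,\kappa_{d-1})$ are taken positive for a ball. We write $e_i(\kappa)$ for their elementary symmetric functions and $e_i(|\kappa|)$ for those of their absolute values. The intrinsic volumes are the volume $V_d$ and
$$V_{d-j}(\Omega)=\frac1{j\omega_j}\int_{\partial\Omega}e_{j-1}(\kappa),\qquad1\le j\le d.$$
If $\partial\Omega_t$ moves with outer normal velocity $v$, then [20]
$$\frac{\mathrm d}{\mathrm dt}V_{d-j}(\Omega_t)=\frac1{\omega_j}\int_{\partial\Omega_t}v\,e_j(\kappa).\tag{2.3}$$

The *normal cycle* $N_\Omega$ is the $(d-1)$-current on $\mathbb R^d\times S^{d-1}$ given by integration over $\operatorname{nor}\Omega$. It is a *Legendrian cycle*: it vanishes on exact forms and on multiples of the contact form $\alpha:=\langle\nu,\mathrm dx\rangle$. There are smooth forms $\varphi_0,\dots,\varphi_{d-1}$ such that $V_i(\Omega)=N_\Omega(\varphi_i)$.

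The compact sets of positive reach are those satisfying (2.1) with $p=2$. Normal cycles and intrinsic volumes extend to them [8, 23], and are continuous under Hausdorff convergence with a common coefficient [19].

Let $G$ be the group of motions $gy=Ry+a$, with $\mathrm dg$ the product of the Haar probability on $SO(d)$ and Lebesgue measure. On affine $j$-planes, let $\mathrm dE$ be given by the invariant probability on directions $L$ and Lebesgue measure on $L^\perp$. Federer [8] proved, for compact $A,B$ of positive reach, that $V_0$ is the Euler characteristic $\chi$, that $A\cap gB$ has positive reach for almost every $g$, and that
$$\int\chi(A\cap E)\,\mathrm dE=\gamma_{d-j,j}V_{d-j}(A),\tag{2.4}$$
$$\int_GV_i(A\cap gB)\,\mathrm dg=\sum_{a+b=d+i}\gamma_{a,b}V_a(A)V_b(B),\qquad0\le i\le d.\tag{2.5}$$
Here $0\le a,b\le d$ and $\gamma_{a,b}=\Gamma(\frac{a+1}2)\Gamma(\frac{b+1}2)\big/\big(\Gamma(\frac{a+b-d+1}2)\Gamma(\frac{d+1}2)\big)$.

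We also recall Rumin's construction [22]. On $\ker\alpha$, multiplication by the symplectic form $\mathrm d\alpha$ is an isomorphism from $(d-2)$-forms onto $d$-forms. So, for a test $(d-1)$-form $\varphi$, one can solve $\mathrm d\varphi+\mathrm d\alpha\wedge\vartheta=0$ pointwise on $\ker\alpha$. This gives smooth forms $\vartheta,\psi$, supported in the support of $\varphi$, with
$$\mathrm d(\varphi+\alpha\wedge\vartheta)=\alpha\wedge\psi,\qquad\|\psi\|_\infty\le C\|\varphi\|_{C^2}.\tag{2.6}$$

Finally, $\chi$ is computed with rational Čech cohomology. By the continuity of this cohomology, if compact sets $X_k$ decrease to $X$ and the inclusions $X_{k+1}\subset X_k$ are eventually homotopy equivalences, then $X$ has the cohomology of $X_k$ for large $k$.

## 3 Normal cycles

In the four lemmas of this section, $s\in\,]0,1[$ is arbitrary and $A\in\mathcal K(c,\varrho)$. The first one uses hypomonotonicity to measure the size of $\operatorname{nor}A$. It is a coarse form of Minty's parametrization.

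**Lemma 3.1.** *For $0<r\le1$, the set $\operatorname{nor}A$ is a union of at most $Cr^{1-d}$ sets, called cells, such that any two points of one cell satisfy*
$$|x'-x|\le Cr,\qquad|\nu'-\nu|\le Cr^s,\qquad|\langle\nu,x'-x\rangle|\le Cr^p.\tag{3.1}$$
*In particular, the $2r$-neighborhood of $\partial A$ has volume at most $Cr$.*

*Proof.* Split $\operatorname{nor}A$ into at most $C$ pieces, on each of which $c|x'-x|^s\le1/4$ and $|\nu-\bar\nu|\le1/4$ for some unit vector $\bar\nu$. Fix a piece, and let $P$ be the orthogonal projection onto $\bar\nu^\perp$. The map $(x,\nu)\mapsto P(x+\nu/\lambda)$ takes its values in a $(d-1)$-ball of radius $\varrho+1$. Cut this ball into $Cr^{1-d}$ sets of diameter at most $r$, and take their preimages as cells.

For two points of a cell, put $h:=x'-x$, $h^*:=(\nu'-\nu)/\lambda$ and $\sigma:=(|h|^2+|h^*|^2)^{1/2}$. Applying (2.1) at both points gives
$$\langle h^*,h\rangle\ge-2c|h|^p/\lambda,\qquad|\langle\bar\nu,h\rangle|\le|h|/2.$$
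Since $h^*\perp\nu+\nu'$, we also have $|\langle\bar\nu,h^*\rangle|\le|h^*|/4$. Therefore
$$r^2\ge|P(h+h^*)|^2\ge\sigma^2/2-4c\sigma^p/\lambda.$$
This reads $(\sigma/r)^2\le2+8c(\sigma/r)^p$. As $p<2$, we get $\sigma\le Cr$, which gives the first two inequalities in (3.1). The third follows from them and from (2.1) at both points. The volume bound holds because $\partial A$ is covered by $Cr^{1-d}$ balls of radius $Cr$. $\square$

**Definition 3.1.** Let $K\ge2$ and let $W\subset\mathbb R^d$ be open. A function $w\in C^\infty(\mathbb R^d)$ is *$(r,K)$-defining for $A$ on $W$* if the following two conditions hold.

(D1) Whenever $|z-y|\le1$,
$$w(z)\ge w(y)+\langle\nabla w(y),z-y\rangle-K\min\{\lambda|z-y|^2,|z-y|^p\}.$$

(D2) On $W$, one has $w>0$ where $d_A\ge K\varepsilon$, and $-K\varepsilon\le w\le d_A-\varepsilon$ where $d_A\le K\varepsilon$.

These functions form a convex set.

**Lemma 3.2.** *There is $K$ such that, for all small $r$, there is $w=w_{A,r}\in C^\infty(\mathbb R^d)$ satisfying (D1) and*
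$$-K\varepsilon\le w\le d_A-2\varepsilon\ \text{ on }\mathbb R^d,\qquad w>0\ \text{ where }d_A\ge(K-1)\varepsilon.\tag{3.2}$$
*The constant $K$ and the range of $r$ are uniform over $\mathcal K(c,\varrho)$. If $A$ has positive reach, one can also obtain $D^2w\ge-KI$, with $K$ depending on the reach.*

*Proof.* Put $\Lambda_r(y):=4c(|y|^2+r^2)^{p/2}$. To a triple $(a,\xi,x)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$ attach the functions
$$q_r(y):=a+\langle\xi,y-x\rangle-\Lambda_r(y-x),\qquad r\ge0.$$
Call the triple admissible if $q_0\le d_A$ on $\mathbb R^d$, and let $u_r$ be the supremum of $q_r$ over admissible triples. Then $u_0-4c\varepsilon\le u_r\le d_A$.

Define $\delta$ by $4c\delta^s=1/2$, and put $a_0:=4c(\delta/2)^p\le\delta/2$. We claim that $u_0(y)\ge\min\{d_A(y)/2,a_0\}$ for all $y$. If $y\in A$, use the admissible triple $(0,0,y)$. If $d_A(y)>\delta$, use the admissible triple $(a_0,0,y)$.

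In the remaining case, let $x$ be a nearest point to $y$ in $A$ and let $\nu:=(y-x)/|y-x|$. For any $y'$ with nearest point $z\in A$ we have $|z-x|\le2|y'-x|$, so (2.1) gives
$$\langle\nu,y'-x\rangle\le d_A(y')+4c|y'-x|^p.$$
Thus $(0,\nu,x)$ is admissible, and it has $q_0(y)\ge d_A(y)/2$. This proves the claim.

Since $\|D^2\Lambda_r(y)\|\le C\min\{\lambda,|y|^{s-1}\}$, the oscillation of $\nabla q_r$ on a segment of length $l$ is at most $C\min\{\lambda l,l^s\}$. Hence, for $0\le t\le1$,
$$q_r((1-t)y+tz)\le(1-t)q_r(y)+tq_r(z)+Ct(1-t)\min\{\lambda|z-y|^2,|z-y|^p\}.$$
This inequality passes to suprema and to mollifications. For a differentiable function it gives (D1) as $t\downarrow0$.

Mollify $u_r$ with a kernel supported in $B[0,\varepsilon]$ and subtract $3\varepsilon$. The resulting function $w$ satisfies (D1) and
$$\min\{d_A/2,a_0\}-(4c+4)\varepsilon\le w\le d_A-2\varepsilon.$$
This gives (3.2) for $K\ge8c+10$ and small $r$.

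If $A$ satisfies (2.1) with exponent $2$, repeat the construction with the kernel $4c|y|^2$ for every $r$, with $4c\delta=1/2$ and $a_0=c\delta^2$. Then $D^2w\ge-8cI$, which implies (D1). $\square$

**Lemma 3.3.** *Let $w$ be $(r,K)$-defining for $A$ on $W$, let $Q\subset W$ be compact, and put $M:=Q\cap\{w=0\}$. Suppose that $r$ is small in terms of $s$, $K$ and the distance from $Q$ to $\mathbb R^d\setminus W$. Then $|\nabla w|\ge1/(2K)$ on $M$, and $\nu:=\nabla w/|\nabla w|$ satisfies*
$$\langle\nu(y),z-y\rangle\le2K^2\min\{\lambda|z-y|^2,|z-y|^p\}\quad\text{if }y\in M,\ w(z)\le0.\tag{3.3}$$
*Further,*
$$\int_Me_i(|\kappa|)\le C\lambda^i,\qquad0\le i\le d-1.\tag{3.4}$$

*Proof.* Let $y\in M$. By (D2), $0<d_A(y)<K\varepsilon$. A nearest point $x\in A$ lies in $W$, so $w(x)\le-\varepsilon$. By (D1),
$$\varepsilon\le K\varepsilon|\nabla w(y)|+K(K\varepsilon)^p,$$
which gives the gradient bound. Then (3.3) follows from (D1) when $|z-y|\le1$, and it is trivial otherwise. Condition (D1) also gives $\kappa_i\ge-4K^2\lambda$.

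Put $t:=1/(8K^2\lambda)$, and consider the map $(y,\sigma)\mapsto y+\sigma\nu(y)$ on $M\times[0,t]$. If two points have the same image, then by (3.3)
$$|y'-y|^2=\sigma\langle\nu(y),y'-y\rangle+\sigma'\langle\nu(y'),y-y'\rangle\le\tfrac12|y'-y|^2.$$
So the map is injective. Since $\sigma\kappa_i\ge-1/2$, its Jacobian satisfies
$$\prod_i(1+\sigma\kappa_i)\ge3^{1-d}\prod_i(1+\sigma|\kappa_i|).$$
As $\varepsilon\lambda=r^{2s}$ is small, its image lies within $t+K\varepsilon\le2t$ of $\partial A$. The area formula and Lemma 3.1 yield
$$\int_0^t\int_M\prod_i(1+\sigma|\kappa_i|)\,\mathrm d\sigma\le Ct.$$
Expanding the product gives (3.4). $\square$

For such a function $w$, let $N[w]$ denote integration over the oriented submanifold $\{(y,\nu(y)):w(y)=0\}$, above the region where Lemma 3.3 applies.

**Lemma 3.4.** *Let $w^0,w^1$ be $(r,K)$-defining for $A$ on $W$, and let $\varphi$ be a test form supported in $W\times S^{d-1}$. For small $r$,*
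$$|N[w^1](\varphi)-N[w^0](\varphi)|\le Cr^\beta\|\varphi\|_{C^2}.\tag{3.5}$$
*If $W=\mathbb R^d$, the range of $r$ does not depend on $\varphi$, and for $1\le j\le d-1$*
$$|V_{d-j}(\{w^1\le0\})-V_{d-j}(\{w^0\le0\})|\le Cr^{\beta_j}.\tag{3.6}$$

*Proof.* Choose a compact $Q\subset W$ such that $\varphi$ is supported above $\operatorname{int}Q$. Lemma 3.3 applies to every $w^t:=(1-t)w^0+tw^1$. So
$$\mathcal M:=\{(t,y)\in[0,1]\times\operatorname{int}Q:w^t(y)=0\}$$
is an oriented manifold with boundary at $t=0$ and $t=1$. Its slices $M_t$ move with normal velocity $v=(w^0-w^1)/|\nabla w^t|$, and (D2) gives $|v|\le4K^2\varepsilon$.

The map $F(t,y):=(y,\nu_t(y))$ satisfies $F^*\alpha=v\,\mathrm dt$ on $\mathcal M$. In particular $\alpha\wedge\vartheta$ vanishes on each slice. By Stokes' theorem and (2.6),
$$|N[w^1](\varphi)-N[w^0](\varphi)|=\Big|\int_{\mathcal M}v\,\mathrm dt\wedge F^*\psi\Big|\le C\varepsilon\|\varphi\|_{C^2}\sup_t\int_{M_t}\prod_i(1+\kappa_i^2)^{1/2}.$$
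By (3.4) the last integral is at most $C\lambda^{d-1}$, which proves (3.5). The estimate (3.6) follows from (2.3), (3.4) and the same bound on $v$. $\square$

We now fix an approximation of $A$ for the rest of the paper. Take $K$ from Lemma 3.2 and $\theta\in\,]0,1[$ with $K\theta^p\le1$. For a small $r_0$ depending only on the class, put
$$r_k:=\theta^kr_0,\qquad w_k:=w_{A,r_k},\qquad\Omega_k:=\{w_k\le0\},$$
and write $\varepsilon_k,\lambda_k$ for the corresponding parameters.

By (3.2) and (3.3), the $\Omega_k$ are smooth domains in a single class $\mathcal K(c',\varrho+1)$. They satisfy $\Omega_{k+1}\subset\{w_k<0\}$ and decrease to $A$. Both $w_k$ and $w_{k+1}$ are $(r_{k+1},K\theta^{-p})$-defining for $A$ on $\mathbb R^d$.

Near the shell $S_k:=\Omega_k\setminus\operatorname{int}\Omega_{k+1}$, the function
$$\tau_k:=\frac{w_{k+1}}{w_{k+1}-w_k}$$
is smooth. It maps $S_k$ to $[0,1]$, and its level $t$ is the zero set of $(1-t)w_{k+1}+tw_k$. Lemma 3.3 and (D2) give $|\nabla\tau_k|\ge1/(C\varepsilon_k)$ on $S_k$. Let $\kappa(x)$ denote the curvatures of the level hypersurface through $x$. The coarea formula and (3.4) give
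$$\int_{S_k}e_i(|\kappa(x)|)\,\mathrm dx\le C\varepsilon_k\lambda_k^i.\tag{3.7}$$
Since $\tau_k$ has no critical point, $\Omega_{k+1}\subset\Omega_k$ is a homotopy equivalence. Hence $\chi(\Omega_k)=\chi(A)$.

Say that $A_\ell\to A$ *in an open set $U$* if the Painlevé-Kuratowski lower and upper limits of $(A_\ell)$ both coincide with $A$ in $U$.

**Theorem 3.1.** *Let $1-2/d<s<1$. There is exactly one way to assign a $(d-1)$-current $N_A$ on $\mathbb R^d\times S^{d-1}$ to every nonempty compact $s$-regular set $A\subset\mathbb R^d$ so that:*

*(a) $N_A$ is the usual normal cycle when $A$ has positive reach;*

*(b) if $A_\ell,A\in\mathcal K(c,\varrho)$ and $A_\ell\to A$ in an open set $U$, then $N_{A_\ell}(\varphi)\to N_A(\varphi)$ for every test form $\varphi$ supported in $U\times S^{d-1}$.*

*This assignment has the following further properties:*

*(c) $N_A$ is a Legendrian cycle supported in $\operatorname{nor}A$, and $|N_A(\varphi)|\le C\|\varphi\|_{C^2}$;*

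*(d) the Gauss-Bonnet formula $N_A(\varphi_0)=\chi(A)$ holds.*

*Proof.* **Step I.** We have $\beta>0$. By Lemma 3.4 applied to $w_k$ and $w_{k+1}$, the limit $N_A(\varphi):=\lim_kN_{\Omega_k}(\varphi)$ exists, and
$$|N_A(\varphi)-N_{\Omega_k}(\varphi)|\le Cr_k^\beta\|\varphi\|_{C^2}.\tag{3.8}$$

Let $(\tilde w_r)$ be any other family satisfying (D1) and (3.2), with any fixed constant. For $r_{k+1}<r\le r_k$, both $\tilde w_r$ and $w_k$ are $(r_{k+1},K')$-defining, with $K'$ independent of $r$. So $N[\tilde w_r]\to N_A$ as $r\to0$, and $N_A$ does not depend on the choices made.

If $A$ has positive reach, choose this family with $D^2\tilde w_r$ bounded below uniformly in $r$. By the gradient bound of Lemma 3.3, the domains $\{\tilde w_r\le0\}$ satisfy (2.1) with $p=2$ and a common coefficient. They converge to $A$, so (a) follows from [19].

**Step II.** The Legendrian cycle property passes to the limit. The bound in (c) follows from (3.8) with $k=0$ and from (3.4). Suppose that points $(y_k,\nu_k)\in\operatorname{nor}\Omega_k$ converge along a subsequence to $(x,\nu)$. Then $x\in A$, and (3.3) gives $\langle\nu,z-x\rangle\le C|z-x|^p$ for all $z\in A$. Hence $(x,\nu)\in\operatorname{nor}A$, which proves the assertion on the support. Assertion (d) holds because $N_{\Omega_k}(\varphi_0)=\chi(\Omega_k)=\chi(A)$.

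**Step III.** To prove (b), choose an open set $W$, relatively compact in $U$, such that $\varphi$ is supported above $W$. Choose $\eta>0$ smaller than the distance from $W$ to $\mathbb R^d\setminus U$. Then $\min\{d_{A_\ell},\eta\}\to\min\{d_A,\eta\}$ uniformly on $W$.

Fix a large $k$, with $(K+1)\varepsilon_k<\eta$. For large $\ell$ the two truncated distances differ by less than $\varepsilon_k$ on $W$. By (3.2), $w_{A_\ell,r_k}$ is then $(r_k,K)$-defining for $A$ on $W$. Lemma 3.4, together with (3.8) for $A$ and for $A_\ell$, gives
$$\limsup_\ell|N_{A_\ell}(\varphi)-N_A(\varphi)|\le Cr_k^\beta\|\varphi\|_{C^2}.$$
Letting $k\to\infty$ proves (b). Uniqueness follows by applying (a) and (b) to the sequence $(\Omega_k)$. $\square$

Taking a constant sequence in (b) shows that $N_A$ is local: above an open set $U$, it depends only on $A\cap U$. This allows us to pass to functions. The factor $1+\|x^*\|$ in (1.1) is what makes the epigraph $s$-regular.

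**Theorem 3.2.** *Let $(n-1)/(n+1)<s<1$ and let $\mathcal O\subset\mathbb R^n$ be open and convex. To every function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ which is $s$-lower regular on $\mathcal O$ one can assign an $n$-current $J_f$ on $\mathcal O\times\mathbb R\times\mathbb R^n$, with coordinates $(x,t,x^*)$, so that:*

*(a) $J_f$ is a cycle, vanishes on multiples of $\mathrm dt-\langle x^*,\mathrm dx\rangle$, and is supported in $\{(x,f(x),x^*):x^*\in\partial_Cf(x)\}$;*

*(b) if $f$ is of class $C^2$, then $J_f$ is integration over the graph of $(f,\nabla f)$;*

*(c) if $f_\ell$ and $f$ have a common coefficient and $f_\ell$ epi-converges to $f$ on $\mathcal O$, then $J_{f_\ell}\to J_f$.*

*Further, for almost every $x^*\in\mathbb R^n$, the Clarke critical values of $f-\langle x^*,\cdot\rangle$ on $\mathcal O$ form a null set.*

*Proof.* Put $d:=n+1$, so that $s>1-2/d$, and let $A:=\operatorname{epi}f\cap(\mathcal O\times\mathbb R)$.

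By (1.1), the unit normals at $(x,f(x))$ that are positive multiples of some $(x^*,-1)$ satisfy (2.1), even with $2c|y-x|^p$ as right-hand side at a point $(y,t)\in A$. The horizontal normals at $(x,f(x))$ are limits of such normals [21, Theorem 8.9], so they satisfy the same bound. A Fréchet normal at $(x,t)$ with $t>f(x)$ is horizontal and is also a normal at $(x,f(x))$. So the bound holds for all Fréchet normals, and hence for all limiting normals, to $A$.

Let $a\in A$, and let $\rho>0$ satisfy $B[a,2\rho]\subset\mathcal O\times\mathbb R$ and $2c\rho^s\le1/2$. At a point $z\in A$ with $|z-a|=\rho$, every unit normal $\nu$ has $\langle\nu,(z-a)/\rho\rangle\ge-1/2$. Thus (2.2) holds for $A$ and $B[a,\rho]$ with $\theta=1/2$. So $A\cap B[a,\rho]$ is compact and $s$-regular with coefficient $4c$.

By locality, the normal cycles of these truncations, taken above the open balls $B(a,\rho)$, agree on overlaps. They glue to a current above $\mathcal O\times\mathbb R$ which vanishes away from $A$. Restrict it to $\{\nu_d<0\}$ and transport it by the diffeomorphism defined by $\nu=(x^*,-1)/\sqrt{1+|x^*|^2}$. With the appropriate fixed sign, this is $J_f$.

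Assertions (a) and (b) follow from Theorem 3.1(c) and (a), since for a $C^2$ function the truncations have positive reach. For (c), choose $a_\ell\in\operatorname{epi}f_\ell$ tending to $a$. The sets $\operatorname{epi}f_\ell\cap B[a_\ell,\rho]$ eventually lie in one class and converge to $A\cap B[a,\rho]$ in $B(a,\rho)$. A small ball around a point outside $A$ eventually misses $\operatorname{epi}f_\ell$. So Theorem 3.1(b) and a partition of unity give (c).

Finally, apply Lemma 3.1 to a truncation. By (3.1), the map $(z,\nu)\mapsto(\nu,\langle\nu,z\rangle)$ sends each cell into a subset of $S^{d-1}\times\mathbb R$ of measure at most $Cr^{s(d-1)+p}$. The whole image has measure at most $Cr^\beta$ for every $r$, so it is null. Using countably many truncations, we see that
$$\{(x^*,f(x)-\langle x^*,x\rangle):x\in\mathcal O,\ x^*\in\partial_Cf(x)\}$$
is null in $\mathbb R^{n+1}$. Fubini's theorem finishes the proof. $\square$

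**Remark.** The theorem gives a meaning to $\int\zeta(x,f,\nabla f)\,m(D^2f)\,\mathrm dx$ for every test function $\zeta$ and every minor $m$. The currents can have infinite mass. Indeed, take $f(x)=h(x_1)$, where $h\in C^{1,s}$ and $h'$ is not of locally bounded variation. Mollification and (c) show that, on the forms $\zeta(x)\,\mathrm dx_1^*\wedge\mathrm dx_2\wedge\dots\wedge\mathrm dx_n$, the current $J_f$ acts as the distribution $\partial_1^2f$. This distribution is not a measure. $\square$

## 4 Crofton and kinematic formulas

To pass to the limit in (2.4) and (2.5), we count the changes of topology across the shells. For a submanifold $\Sigma$ of $\mathbb R^d$, let $Z_k(\Sigma)$ be the number of critical points of $\tau_k|_\Sigma$ in $S_k$. For $y\in\Sigma$, let $q_i(y)$ be the maximum, over unit normals $\xi$ at $y$, of $e_i$ evaluated at the absolute principal curvatures of $\Sigma$ in the direction $\xi$. The next lemma is a Kac-Rice computation (see [1]).

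**Lemma 4.1.** *Let $\Sigma$ be a smooth submanifold of dimension $m\le d-1$. For almost every $g$, the critical points counted by $Z_k(g\Sigma)$ are nondegenerate and interior to $S_k$. Moreover,*
$$\int_GZ_k(g\Sigma)\,\mathrm dg\le C\varepsilon_k\sum_{i=0}^m\lambda_k^{m-i}\int_\Sigma q_i.\tag{4.1}$$

*Proof.* For $m=0$ this follows from (3.7) with $i=0$. Let $m\ge1$. By exhaustion we may work on a relatively compact part of $\Sigma$. Put $\nu:=\nabla\tau_k/|\nabla\tau_k|$. The critical points correspond to the zeros of the vector field $Y_g$ on $\Sigma$, where $Y_g(y)$ is the projection of $R^{-1}\nu(gy)$ onto $T_y\Sigma$.

For fixed $y$, use the coordinates $(x,R)=(gy,R)$ on $G$, in which $\mathrm dg=\mathrm dx\,\mathrm dR$. At a zero, varying $R$ alone moves $Y_g(y)$ in every direction of $T_y\Sigma$. So the zeros $(y,g)$ form a manifold of dimension $\dim G$, and those with $x\in\partial S_k$ form a manifold of smaller dimension. Sard's theorem gives the first assertion. For such $g$,
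$$Z_k(g\Sigma)\le\liminf_{\eta\downarrow0}\frac1{\omega_m\eta^m}\int_{\{y\,:\ gy\in S_k,\ |Y_g(y)|<\eta\}}|\det\nabla Y_g(y)|.\tag{4.2}$$

At a zero, $\nabla Y_g(y)$ is the sum of two symmetric forms on $T_y\Sigma$. One is the restriction, through $R$, of the second fundamental form of the level hypersurface at $x$. The other is, up to sign, the second fundamental form of $\Sigma$ in the direction $R^{-1}\nu(x)$. Expansion in minors gives
$$|\det\nabla Y_g(y)|\le C\sum_{i=0}^me_{m-i}(|\kappa(x)|)\,q_i(y).$$
By compactness, the same bound holds where $|Y_g(y)|<\eta$, up to an error that tends to zero uniformly with $\eta$.

For fixed $x$ and $y$, the vector $R^{-1}\nu(x)$ is uniformly distributed on the sphere. So the rotations with $|Y_g(y)|<\eta$ have measure at most $C\eta^m$. Integrating (4.2), and using Fatou's lemma and (3.7), we obtain (4.1). $\square$

We use Morse theory in the following form (see [12]). Let $T$ be a smooth submanifold, closed as a subset of $\mathbb R^d$, with manifold interior $T^\circ$ and possibly empty boundary $\partial T$. Suppose that the critical points in $S_k$ of $\tau_k|_{T^\circ}$ and of $\tau_k|_{\partial T}$ are nondegenerate and interior to $S_k$. Suppose also that no critical point of $\tau_k|_T$ in $S_k$ lies on $\partial T$. Then, up to homotopy, $\Omega_k\cap T$ is obtained from $\Omega_{k+1}\cap T$ by attaching at most one cell for each critical point. Hence
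$$|\chi(\Omega_k\cap T)-\chi(\Omega_{k+1}\cap T)|\le Z_k(T^\circ)+Z_k(\partial T),\tag{4.3}$$
and the inclusion is a homotopy equivalence when the right-hand side is zero.

**Theorem 4.1.** *Let $1\le j\le d-1$ and $(j-1)/(j+1)<s<1$. Then the following hold.*

*(a) The functional $V_{d-j}$ has a unique extension from smooth domains to nonempty compact $s$-regular sets which is Hausdorff continuous on every class $\mathcal K(c,\varrho)$. The extension is bounded on every class. It equals $N_A(\varphi_{d-j})$ if $s>1-2/d$.*

*(b) For every compact $s$-regular set $A$, the cohomology of $A\cap E$ is finite-dimensional for almost every $j$-plane $E$. The function $E\mapsto\chi(A\cap E)$ is integrable, and the Crofton formula (2.4) holds.*

*Proof.* (a) Here $\beta_j>0$. Put $V_{d-j}(A):=\lim_kV_{d-j}(\Omega_k)$. Steps I and III of the proof of Theorem 3.1 apply, with (3.6) in place of (3.5) and with $W=\mathbb R^d$, since Hausdorff convergence is uniform convergence of the distance functions. Boundedness follows from (3.6) and from (3.4) for $\Omega_0$.

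(b) Apply Lemma 4.1 to an open unit disc $\Sigma$ in a $j$-plane. Then $q_i=0$ for $i\ge1$, and the left-hand side of (4.1) equals $\omega_j\int Z_k(E)\,\mathrm dE$. Thus
$$\int Z_k(E)\,\mathrm dE\le Cr_k^{\beta_j}.$$
So $\sum_kZ_k(E)$ is integrable. In particular, for almost every $E$ the integers $Z_k(E)$ vanish for large $k$. For such $E$, the set $A\cap E$ has the cohomology of $\Omega_k\cap E$ for large $k$, and (4.3) gives
$$|\chi(A\cap E)-\chi(\Omega_k\cap E)|\le\sum_{l\ge k}Z_l(E).$$
Hence $\chi(\Omega_k\cap E)\to\chi(A\cap E)$ in $L^1(\mathrm dE)$, and (2.4) passes to the limit. $\square$

For $s>1-2/d$, all the intrinsic volumes of a compact $s$-regular set are now defined, with $V_0=\chi$ and $V_d$ the volume. We put $V_i(\emptyset):=0$.

**Theorem 4.2.** *Let $1-2/d<s<1$, and let $A,B\subset\mathbb R^d$ be compact and $s$-regular. For almost every motion $g$, the sets $A$ and $gB$ are qualified, so $A\cap gB$ is $s$-regular. For $0\le i\le d$, the function $g\mapsto V_i(A\cap gB)$ is integrable, and the kinematic formula (2.5) holds.*

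*Proof.* **Step I.** Take cells of $\operatorname{nor}A$ and $\operatorname{nor}B$ at scale $r$, and fix points $(x_0,\nu_0)$ and $(y_0,\mu_0)$ in one cell of each. Suppose that $gy=x$ and $R\mu=-\nu$ for some $(x,\nu)$ and $(y,\mu)$ in these cells. Since $gy_0-x_0=R(y_0-y)+(x-x_0)$, the inequalities (3.1) give
$$|R\mu_0+\nu_0|\le Cr^s,\qquad|gy_0-x_0|\le Cr,\qquad|\langle\nu_0,gy_0-x_0\rangle|\le Cr^p.$$
The motions satisfying these conditions have measure at most $Cr^{s(d-1)}r^{d-1}r^p$. There are at most $Cr^{2-2d}$ pairs of cells. So the motions for which qualification fails have outer measure at most $Cr^\beta$ for every $r$, and they form a null set.

**Step II.** The case $i=d$ of (2.5) is Fubini's theorem. Let $i=d-j$ with $1\le j\le d$; for $j=d$ the only plane is $E=\mathbb R^d$. Place $A$ and $B$ in one class, let $\Omega'_k$ be the domains attached to $B$, and put
$$X_k(g,E):=\Omega_k\cap g\Omega_k'\cap E.$$
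We claim that, for $l\in\{k,k+1\}$ and $T:=g\Omega'_l\cap E$,
$$\iint\big(Z_k(T^\circ)+Z_k(\partial T)\big)\,\mathrm dE\,\mathrm dg\le Cr_k^\beta.\tag{4.4}$$

Substitute $E=gF$, so that $T=g(\Omega_l'\cap F)$. For almost every $F$, the set $\Omega'_l\cap F$ is a flat $j$-manifold with boundary $\Sigma_F:=\partial\Omega_l'\cap F$. If $j=d$, then $Z_k(T^\circ)=0$. If $j<d$, Lemma 4.1 bounds the contribution of $T^\circ$ by $C\varepsilon_k\lambda_k^jV_d(\Omega_l')$.

For the boundary term, let $\nu'$ and $\kappa'$ be the normal and the curvatures of $\partial\Omega_l'$, and let $P_L$ be the projection onto the direction $L$ of $F$. The second fundamental form of $\Sigma_F$ in $F$ is the restriction of that of $\partial\Omega'_l$, divided by $|P_L\nu'|$. Hence $q_a\le C|P_L\nu'|^{-a}e_a(|\kappa'|)$ on $\Sigma_F$. The projection of $\partial\Omega_l'$ onto $L^\perp$ has Jacobian $|P_L\nu'|$. For $0\le a\le j-1$, the coarea formula therefore gives
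$$\int\Big(\int_{\Sigma_F}q_a\Big)\mathrm dF\le C\int_{\partial\Omega_l'}e_a(|\kappa'|)\int|P_L\nu'|^{1-a}\,\mathrm dL\le C\lambda_k^a.$$
Here we used (3.4), and the fact that the integral over $L$ is a finite constant because $a-1<j$. By Lemma 4.1, the contribution of $\partial T$ is at most $C\varepsilon_k\lambda_k^{j-1}$. Both contributions are at most $C\varepsilon_k\lambda_k^{d-1}$, which proves (4.4).

**Step III.** The hypotheses of (4.3) hold for almost every $(g,E)$. Nondegeneracy and interiority come from Lemma 4.1. Also, for almost every $E$ the function $\tau_k|_E$ has finitely many critical points in $S_k$, and for almost every $g$ they lie off $g\partial\Omega'_l$.

Pass from $X_k$ to $X_{k+1}$ by first replacing $\Omega_k$ with $\Omega_{k+1}$, and then $\Omega'_k$ with $\Omega'_{k+1}$. The first replacement is controlled by (4.3) and (4.4). So is the second, after exchanging $A$ and $B$ by the measure-preserving map $(g,E)\mapsto(g^{-1},g^{-1}E)$.

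We obtain integer-valued functions $m_k(g,E)$ with $\iint m_k\le Cr_k^\beta$ and $|\chi(X_k)-\chi(X_{k+1})|\le m_k$. The inclusion $X_{k+1}\subset X_k$ is a homotopy equivalence when $m_k=0$. As in the proof of Theorem 4.1, for almost every $(g,E)$,
$$|\chi(A\cap gB\cap E)-\chi(X_k(g,E))|\le\sum_{l\ge k}m_l(g,E).$$

For almost every $g$, the Crofton formula applies to $\Omega_k\cap g\Omega'_k$. By Step I and Theorem 4.1, it also applies to $A\cap gB$. (For $j=d$ it is the identity $V_0=\chi$.) Integrating in $E$ and then in $g$ gives
$$\int_G|V_i(A\cap gB)-V_i(\Omega_k\cap g\Omega_k')|\,\mathrm dg\le Cr_k^\beta.$$
All the intrinsic volumes of $\Omega_k$ and $\Omega'_k$ converge to those of $A$ and $B$. So (2.5) passes to the limit. $\square$

**Remark.** Theorem 4.2 concerns intrinsic volumes. We do not prove here the version of the kinematic formula localized by test functions. $\square$

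## 5 The critical exponents

The last theorem shows that the cycles, the intrinsic volumes and the integral formulas cannot be extended to the critical exponents. For $j=d-1$, the exponent $(j-1)/(j+1)$ equals $1-2/d$.

**Theorem 5.1.** *Let $2\le j\le d-1$ and $0<s\le(j-1)/(j+1)$. Then the following hold.*

*(a) There are smooth domains $A_\ell$ in one class $\mathcal K(c,\varrho)$ which converge in Hausdorff distance to a smooth convex body, while $|V_{d-j}(A_\ell)|\to\infty$.*

*(b) There is a compact $s$-regular set $A$, whose boundary is of class $C^{1,s}$ and is smooth except at one point, such that $\int|\chi(A\cap E)|\,\mathrm dE=\infty$ over $j$-planes. If $j=d-1$, then also $\int_G|\chi(A\cap gB)|\,\mathrm dg=\infty$ for the unit ball $B$.*

*(c) If $j=n=d-1$, there are smooth functions $f_\ell$, $s$-lower regular on $\mathbb R^n$ with a common coefficient, which tend uniformly to $0$ while $J_{f_\ell}(\varphi)$ is unbounded for some test form $\varphi$. Here $J_{f_\ell}$ is integration over the graph of $(f_\ell,\nabla f_\ell)$.*

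*Proof.* The examples for $s=(j-1)/(j+1)$ also serve for smaller exponents, so we take this value. Then $p+j(s-1)=0$. Put $n:=d-1$, and write points of $\mathbb R^d$ as $(x,x_d)$.

Fix a smooth convex body which coincides with $\{x_d\ge0\}$ in the cylinder $\{|x|\le2,\ |x_d|\le2\}$. Let $H$ be supported in $\{|x|\le1\}$, with $|\nabla H|\le1/2$. Define $A(H)$ by replacing $\{x_d\ge0\}$ with $\{x_d\ge-H(x)\}$ in the cylinder. If $H$ ranges over a bounded subset of $C^{1,s}$, these sets have defining functions that are bounded in $C^{1,s}$, with gradients bounded away from zero on the boundary. By Taylor's inequality they lie in one class $\mathcal K(c,\varrho)$.

**Step I.** For smooth $H$, on the graph one has $e_j(\kappa)=P(\nabla H,D^2H)$. Here $P(q,M)$ is smooth in $q$, is a homogeneous polynomial of degree $j$ in $M$, and $P(0,M)=e_j(-M)$, the symmetric function of the eigenvalues. By (2.3),
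$$V_{d-j}(A(H+h))-V_{d-j}(A(H))=\frac1{\omega_j}\int_0^1\!\!\int h\,P(\nabla H+t\nabla h,D^2H+tD^2h)\,\mathrm dx\,\mathrm dt.\tag{5.1}$$

Consider the functional $b\mapsto\int b\,e_j(D^2b)$ on $C_c^\infty(]0,1[^n)$. The matrix field $\frac{\partial e_j}{\partial M}(D^2b)$ is divergence free, so the derivative of this functional in a direction $\zeta$ is $(j+1)\int\zeta\,e_j(D^2b)$. As $j\le n$, the functional is not identically zero. Fix $b$ at which it is nonzero, and put
$$\Phi(q):=\int b\,P(q,D^2b).$$
There are a sign $\sigma$ and $\eta\in\,]0,1/2]$ such that $\sigma\Phi(q)\ge\eta$ for $|q|\le\eta$.

**Step II.** Let $D\subset\{|x|<1\}$ be an open ball centered at $0$. A *layer* of scale $r$ in $D$ is the function
$$h_r(x):=r^p\sum_zb(x/r-z),$$
where $z\in\mathbb Z^n$ runs over the points with $r(z+[0,1]^n)\subset D$. It vanishes near $0$, and it satisfies $|\nabla h_r|\le Cr^s$ and $\|D^2h_r\|\le Cr^{s-1}$.

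Take $h=h_r$ in (5.1). Since $p+j(s-1)=0$, the integrand on the cube indexed by $z$ equals
$$b(y)\,P\big(\nabla H(x)+O(r^s),\ r^{1-s}D^2H(x)+tD^2b(y)\big),\qquad y=x/r-z.$$
As $r\to0$ with $H$ fixed, the difference in (5.1) therefore tends to
$$\frac1{(j+1)\omega_j}\int_D\Phi(\nabla H)\,\mathrm dx.$$
So, as long as $|\nabla H|\le\eta$, a sufficiently fine layer in $D$ raises $\sigma V_{d-j}$ by at least a positive amount that depends on $D$ but not on $H$.

Now add layers successively, each scale $t_m$ being at most half the preceding one. The sum of the supremum norms of their gradients is at most $Ct_1^s$, which we keep below $\eta$. Moreover, since $0<s<1$,
$$\sum_m\min\{t_m^s,\ t_m^{s-1}|x-x'|\}\le C|x-x'|^s.$$
Hence all finite or infinite sums of such layers are bounded in $C^{1,s}$, whichever balls $D$ are used.

Taking $t_1$ small and adding many layers in one ball proves (a). For (c), take $f_\ell:=-H_\ell$, where $A_\ell=A(H_\ell)$. Cut off the form $\varphi_1$ around the part of the normal bundle that varies with $\ell$, and transport it to the coordinates $(x,t,x^*)$. This gives a test form $\varphi$ for which $J_{f_\ell}(\varphi)$ differs from $\pm V_1(A_\ell)$ by a constant.

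**Step III.** To prove (b), let $T$ range over the $j$-planes and, separately when $j=d-1$, over the balls $gB$. For our smooth domains, $\int|\chi(A(H)\cap T)|\,\mathrm dT$ tends to infinity with $|V_{d-j}(A(H))|$. For planes this follows from (2.4). For balls it follows from (2.5) with $i=0$, because every intrinsic volume other than $V_1$ stays bounded. Indeed, $V_0=1$, the volume is bounded, and Theorem 4.1(a) applies to the others.

We construct smooth functions $H_k$ and radii $\rho_k$, starting from $H_0=0$ and $\rho_0=1$. Add to $H_{k-1}$ finitely many further layers in $\{|x|<\rho_{k-1}/2\}$, until the resulting function $H_k$ satisfies
$$\int|\chi(A(H_k)\cap T)|\,\mathrm dT>k.$$
For almost every $T$, the boundary of $T$ in $\mathbb R^d$ misses the origin. By monotone convergence, we can choose $\rho_k<\rho_{k-1}/2$ so that the inequality remains true when the integral is restricted to those $T$ whose boundary misses $B[0,\rho_k]$. We also require that $H_k=0$ on $\{|x|\le\rho_k\}$.

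Let $H:=\lim_kH_k$ and $A:=A(H)$. The boundary of $A$ is of class $C^{1,s}$, and it is smooth away from the origin. The function $H-H_k$ is supported in $\{|x|\le\rho_k/2\}$ and is bounded by $\rho_k/4$. Sliding along vertical lines therefore gives a homeomorphism of $\mathbb R^d$, supported in $B[0,\rho_k]$, which carries $A(H_k)$ onto $A$.

A set $T$ whose boundary misses this ball either contains it or is disjoint from it. In both cases $A\cap T$ is homeomorphic to $A(H_k)\cap T$. Thus $\chi(A\cap T)$ is defined for almost every $T$, and $\int|\chi(A\cap T)|\,\mathrm dT>k$ for every $k$. This proves (b). $\square$
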